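# A Short Convergence Proof for the Dual SMO Algorithm for Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keerthi, Duan, Shevade and Poo introduced a Sequential Minimal Optimization algorithm for the dual of kernel logistic regression. This paper gives a short proof of their convergence theorem. The gradient of the dual objective is unbounded, but after the logistic function is applied to it, it becomes smooth on the whole closed box. One descent inequality then shows both that limit points are interior and that they are optimal. The argument also dispenses with a compactness claim in the original proof that is false in general. Finite termination and linear convergence follow.

**Keywords:** logistic regression, kernel methods, SMO algorithm, convergence

## 1. Introduction

Kernel logistic regression (kLOGREG) fits a logistic model in the feature space of a kernel $K$. Let $(x_k,y_k)$, $k=1,\dots,m$, be training examples with $y_k=\pm1$ and both labels present. Let $z_k$ be the feature vector of $x_k$, so that $z_k\cdot z_l=K(x_k,x_l)$. For a given $C>0$, the training problem is

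$$\min_{w,b}\ \frac12\|w\|^2+C\sum_k\log\bigl(1+e^{-y_k(w\cdot z_k-b)}\bigr). \tag{1.1}$$

Keerthi et al. (2005) solve a dual of (1.1) by adapting the Sequential Minimal Optimization (SMO) algorithm for Support Vector Machines (SVMs) (Platt, 1998). Their Theorem 1 states that the iterates have a limit point in the open box where the dual is defined, and that every limit point lies in that box and is optimal.

Their proof is the only one of this theorem that we know of. It first asserts that a level set of the objective is a compact subset of the open box. It then uses a second order Taylor bound to show that the steps tend to zero, extracts a subsequence on which the selected pair of indices is constant, and splits the optimality violation into three terms that compare consecutive iterates. Our proof needs none of these four steps. The first of them can in fact fail (see Remark 2), so the original argument needs an additional step to rule out limit points on the boundary.

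Related analyses treat different settings. The convergence proofs for SVMs (Keerthi & Gilbert, 2002; Lin, 2002; López & Dorronsoro, 2012) concern quadratic objectives. Beck (2014) and Ramesh et al. (2023) study greedy two-coordinate descent when the gradient is Lipschitz, which is not the case here. For logistic regression, Yu, Huang and Lin (2011) analyze one-variable updates for the dual without the equality constraint. Consolo, Manno and Amaldi (2025) analyze a second order SMO method for a modified dual, with added bounds that keep the variables away from the boundary.

Our idea is to measure the optimality violation after applying the logistic function to the gradient. This preserves the pair that the algorithm selects, and it makes the violation Lipschitz up to the boundary. The classical descent estimate for Lipschitz gradients, as used by Beck and by Ramesh et al., then goes through. There are two other precedents. List and Simon (2004) base convergence proofs for quadratic problems on continuous measures of suboptimality. Maddison et al. (2021) apply a nonlinear map to a non-Lipschitz gradient in order to design new methods. Here the map occurs only in the proof, and the algorithm is unchanged.

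Sections 2 and 3 set up the dual and its optimality conditions, including the transformed violation. Section 4 states the algorithm and proves the theorem. Section 5 derives consequences for stopping and for the rate of convergence, and Section 6 concludes.

## 2. Dual formulation

Let $A=(0,C)^m$, $\bar A=[0,C]^m$ and $G(\delta)=\delta\log\delta+(1-\delta)\log(1-\delta)$. The dual problem of Keerthi et al. (2005) is

$$\min_{\alpha\in A}\ f(\alpha)=\frac12\Bigl\|\sum_k\alpha_ky_kz_k\Bigr\|^2+C\sum_kG\Bigl(\frac{\alpha_k}{C}\Bigr)\quad\text{subject to}\quad\sum_k\alpha_ky_k=0. \tag{2.1}$$

Since $G\ge-\log2$ and $G''(\delta)=1/(\delta(1-\delta))\ge4$, the function $f$ is bounded below and strictly convex.

To treat the two classes alike, put

$$p_k=\begin{cases}\alpha_k/C&\text{if }y_k=1,\\ 1-\alpha_k/C&\text{if }y_k=-1.\end{cases}$$

If $m_2$ is the number of examples with $y_k=-1$, the equality constraint reads

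$$\sum_kp_k=m_2,\qquad\text{where }0<m_2<m. \tag{2.2}$$

## 3. Optimality conditions for the dual

Differentiation on $A$ gives $\partial f/\partial\alpha_k=y_kH_k$, where

$$H_k=F_k+\log\frac{p_k}{1-p_k},\qquad F_k=\sum_l\alpha_ly_lK(x_k,x_l). \tag{3.1}$$

A feasible $\alpha\in A$ solves (2.1) if

$$H_1=H_2=\dots=H_m. \tag{3.2}$$

Indeed, if the common value is $\beta$, convexity gives $f(\alpha')\ge f(\alpha)+\beta\sum_ky_k(\alpha'_k-\alpha_k)=f(\alpha)$ for every feasible $\alpha'$.

Now apply the logistic function $\sigma(u)=e^u/(1+e^u)$, which satisfies $0<\sigma'<1$:

$$S_k=\sigma(H_k)=\frac{p_ke^{F_k}}{p_ke^{F_k}+1-p_k}. \tag{3.3}$$

The denominator is positive throughout the *closed* box $\bar A$. The last expression therefore defines $S_k$ as a smooth function on a neighborhood of $\bar A$. As $\bar A$ is compact and convex, there is an $L>0$ such that every difference $S_k-S_l$ is $L$-Lipschitz on $\bar A$ in the maximum norm. The formula also shows that, on $\bar A$,

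$$S_k=0\iff p_k=0,\qquad\qquad S_k=1\iff p_k=1. \tag{3.4}$$

We measure the violation of (3.2) by

$$\Delta=\max_kS_k-\min_kS_k, \tag{3.5}$$

which is a continuous function on $\bar A$.

## 4. The SMO algorithm and its convergence

Given $\alpha\in A$ and indices $i\ne j$, let

$$\tilde\alpha(t)=\alpha-ty_ie_i+ty_je_j,\qquad\phi(t)=f(\tilde\alpha(t)),$$

where $e_k$ is the $k$-th unit vector and $t$ ranges over the open interval on which $\tilde\alpha(t)\in A$. This move lowers $p_i$ by $t/C$ and raises $p_j$ by $t/C$, so it preserves (2.2). By (3.1),

$$\phi'(t)=H_j(\tilde\alpha(t))-H_i(\tilde\alpha(t)). \tag{4.1}$$

**SMO algorithm for kLOGREG** (Keerthi et al., 2005).

1. Take any feasible $\alpha^0\in A$ and put $r=0$.¹
2. Put $\alpha=\alpha^r$, and stop if (3.2) holds. Otherwise pick $i\in\arg\max_kH_k$ and $j\in\arg\min_kH_k$, and find the minimizer $t^\star$ of $\phi$.
3. Put $\alpha^{r+1}=\tilde\alpha(t^\star)$, increase $r$ by one, and repeat from step 2.

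Ties may be broken arbitrarily. If the algorithm stops, we regard the sequence as constant from then on.

*Remark 1.* Step 2 is well defined. We have $\phi'(0)<0$. As $t$ approaches the right end of its interval, $p_i\downarrow0$ or $p_j\uparrow1$ while $F_i$ and $F_j$ stay bounded, so $\phi'(t)\to+\infty$ by (3.1). Hence $\phi'$ has a zero $t^\star>0$ inside the interval. By strict convexity, $t^\star$ is the unique minimizer and $\phi'\le0$ on $[0,t^\star]$.

**Lemma 1.** *For all $r\ge0$,*

$$f(\alpha^r)-f(\alpha^{r+1})\ge\frac{\Delta(\alpha^r)^2}{2L}.$$

**Proof:** Write $\Delta=\Delta(\alpha^r)$. If the algorithm has stopped, both sides are zero. Otherwise $S_i-S_j=\Delta$ at $\alpha^r$, because $\sigma$ is increasing. At $\tilde\alpha(t)$, for $0\le t\le t^\star$, we have $H_i\ge H_j$. So $\sigma'<1$ and the Lipschitz bound give

$$-\phi'(t)=H_i-H_j\ \ge\ S_i-S_j\ \ge\ \Delta-Lt.$$

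Taking $t=t^\star$ shows that $t^\star\ge\Delta/L$. Therefore

$$\phi(0)-\phi(t^\star)\ \ge\ \phi(0)-\phi(\Delta/L)\ \ge\ \int_0^{\Delta/L}(\Delta-Lt)\,dt=\frac{\Delta^2}{2L}.\qquad\square$$

**Theorem 1.** *The iterates of the SMO algorithm have these two properties.*

1. *The sequence $\{\alpha^r\}$ has a limit point in $A$.*
2. *All of its limit points belong to $A$ and solve (2.1).*

**Proof:** The sequence has a limit point in the compact set $\bar A$. Let $\bar\alpha$ be any limit point. Like the iterates, it satisfies (2.2). Since $f$ is bounded below, Lemma 1 gives $\Delta(\alpha^r)\to0$. Hence $\Delta(\bar\alpha)=0$, that is, all the $S_k(\bar\alpha)$ are equal.

If one $p_k(\bar\alpha)$ were $0$ or $1$, then by (3.4) all of them would have that same value, contradicting (2.2). Thus $\bar\alpha\in A$. The numbers $H_k(\bar\alpha)=\sigma^{-1}(S_k(\bar\alpha))$ are then all equal, and $\bar\alpha$ solves (2.1) by (3.2). $\square$

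*Remark 2.* Keerthi et al. (2005, Remark 3) argue that $B=\{\alpha\in A:f(\alpha)\le f(\alpha^0)\}$ is compact because $f\to\infty$ at the boundary of $A$. However, $f$ is bounded on $A$, and $B$ need not be compact. Take $C=2$, $y=(1,1,-1,-1)$ and $z_k=y_k\in\mathbb R$. The initialization rule used in their experiments gives $\alpha^0=(1,1,1,1)$. Here

$$f(a,a,a,a)=8a^2+8G(a/2).$$

This equals $8(1-\log2)>0$ at $a=1$ and tends to $0$ as $a\downarrow0$. So $B$ contains feasible points converging to $0\notin A$.

## 5. Practical aspects

Put $d_r=\max_kH_k(\alpha^r)-\min_kH_k(\alpha^r)$. In computations, Keerthi et al. (2005) stop when $d_r\le2\tau$ for a tolerance $\tau>0$. The following supplement to Theorem 1 justifies this test and gives a rate, by the standard argument for strongly convex functions.

**Corollary 1.** *The whole sequence converges to the unique solution $\alpha^\star$ of (2.1), and $d_r\le2\tau$ holds after finitely many steps. Moreover, there is a $\rho\in[0,1)$, depending on the data and the sequence, such that $\varepsilon_r=f(\alpha^r)-f(\alpha^\star)$ satisfies $\varepsilon_{r+1}\le\rho\,\varepsilon_r$ for all $r$.*

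**Proof:** Strict convexity makes the solution unique. By Theorem 1, the bounded sequence $\{\alpha^r\}$ has $\alpha^\star\in A$ as its only limit point, and so converges to it. Hence $|H_k(\alpha^r)|\le M$ for some $M$ and all $k,r$. With $c=\sigma'(M)>0$, the mean value theorem gives $\Delta(\alpha^r)\ge c\,d_r$. In particular $d_r\to0$.

Let $v=\alpha^\star-\alpha^r$, and let $\beta$ be the midpoint of the largest and smallest $H_k(\alpha^r)$. Since $\nabla^2f\succeq(4/C)I$ and $\sum_ky_kv_k=0$,

$$-\varepsilon_r\ \ge\ \sum_k\Bigl[(H_k(\alpha^r)-\beta)y_kv_k+\frac2Cv_k^2\Bigr]\ \ge\ -\frac C8\sum_k(H_k(\alpha^r)-\beta)^2\ \ge\ -\frac{Cm}{32}d_r^2 .$$

Lemma 1 now yields

$$\varepsilon_r-\varepsilon_{r+1}\ \ge\ \frac{c^2d_r^2}{2L}\ \ge\ \frac{16c^2}{LCm}\,\varepsilon_r.\qquad\square$$

## 6. Conclusion

We have proved the convergence theorem of Keerthi et al. (2005) for every positive semidefinite kernel, every feasible starting point and every way of breaking ties. The proof rests on the identity (3.3), which removes the singularity of the gradient at the boundary. A single descent inequality then drives the transformed violation to zero, and the equality constraint excludes the boundary. Like the original theorem, the result concerns the algorithm with exact line searches.

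## Notes

1. Keerthi et al. (2005) write only $\alpha^0\in A$ and leave feasibility implicit. It is necessary, since no step changes $\sum_k\alpha_ky_k$. Our parameter $t$ is the negative of theirs, which does not affect the iterates.
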